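\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{sm}}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\abs}[1]{\lvert#1\rvert}
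\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tv}[1]{\bigl\lVert#1\bigr\rVert_{\mathsf{TV}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Exact worst-case rates of convergence for controlled many-server
queueing SDEs with regularly varying jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the controlled piecewise Ornstein--Uhlenbeck equations which describe
multiclass many-server queues in the Halfin--Whitt regime, with positive safety
staffing. The driving L\'evy process has a nondegenerate stable component of index
in $(1,2]$, and its L\'evy measure $\nu$ is regularly varying with index $\alpha>1$.
We prove that the total variation distance to equilibrium is
$O\bigl(t\,\nu(\abs{y}>t)\bigr)$, uniformly over all Borel stationary Markov controls.
For $\alpha$-stable noise this is $t^{1-\alpha}$, whereas the known uniform bound
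loses a factor $t^\epsilon$ and needs a locally Lipschitz drift.
When at least one class does not abandon, we identify the limit of the normalized
worst-case distance, and a control attaining it, through the value function of a
deterministic control problem. The same function locates a cutoff for distant
initial states. Among the controls which queue only non-abandoning classes, the
largest and the smallest constants are attained by static priorities.
These two constants coincide if the noise has independent symmetric $\alpha$-stable
components. For isotropic stable noise and no abandonment, they coincide if and only
if the service rates take at most two values.
\end{abstract}

\section{Introduction}

A multiclass many-server queue with heavy-tailed arrivals or with service
interruptions is approximated in the Halfin--Whitt regime by a stochastic
differential equation (SDE) with a piecewise linear drift and additive L\'evy noise
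\cite{PW10,APS19}. The scheduling policy enters the drift as a control which divides
the total queue among the classes. If the queue is held in classes that do not
abandon, the work brought by a large jump is removed only at the speed $\beta$ given
by the safety staffing. Convergence to equilibrium is then slow. This paper
determines how slow it can be, and how this depends on the policy.

Polynomial ergodicity under constant controls was established by Arapostathis, Pang
and Sandri\'c \cite{APS19}. The work closest to ours is that of Arapostathis, Hmedi,
Pang and Sandri\'c \cite{AHPS19}, which builds on the Lyapunov functions of
\cite{AHP18}. For $\beta>0$ and symmetric $\alpha$-stable noise, $\alpha\in(1,2)$,
their Theorem~2 bounds the total variation distance to equilibrium by a quantity of
order $\abs{x}^{\alpha-\epsilon}t^{1-\alpha+\epsilon}$, where $x$ is the initial state.
The bound is uniform over the Markov controls with a locally Lipschitz drift. Their
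Theorem~4 gives a lower bound of order $t^{(1-\alpha)/(1-\epsilon)}$ for controls
under which no job abandons. Later work includes Wasserstein bounds for these
equations \cite{APS22}, general drift criteria for lower bounds \cite{BM24}, and rates
for one-dimensional storage processes \cite{BMS25}. We are not aware of a result
which removes $\epsilon$ for the multiclass equations, even under a constant control.

We assume that $\beta>0$, that the noise has a nondegenerate stable component of
index in $(1,2]$, and that its L\'evy measure $\nu$ is regularly varying with index
$\alpha>1$. Theorem~\ref{T2} gives an upper bound of order $r(t)=t\,\nu(\abs{y}>t)$
which is uniform over all Borel stationary Markov controls.
If some class does not abandon, Theorem~\ref{T4} shows that the transition
probabilities $P^v_t$ and the invariant laws $\pi_v$ satisfy
\begin{equation*}
\lim_{t\to\infty}\,\frac{1}{r(t)}\,\sup_{v}\,\tv{P^v_t(x,\cdot)-\pi_v}
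\,=\,\frac{2\,\nu_\infty(H>1)}{(\alpha-1)\beta^\alpha}\,.
\end{equation*}
Here $\nu_\infty$ is the tail measure of $\nu$, and $H(y)$ is the largest workload that
a scheduler can retain from a jump $y$ in a deterministic fluid model. One
feedback control, defined through $\nabla H$, attains the limit.
Theorem~\ref{T3} shows that the worst-case mixing time from a distant state $x$ is
$H(x)/\beta+o(\abs{x})$.

In the main model of \cite{AHPS19} the components of the noise are independent, with
L\'evy densities $\xi_i\abs{y}^{-1-\alpha}$. There we obtain
\begin{equation}\label{E-intro}
\lim_{t\to\infty}\,t^{\alpha-1}\tv{P^v_t(x,\cdot)-\pi_v}
\,=\,\frac{2}{\alpha(\alpha-1)}\sum_{i=1}^m\frac{\xi_i}{(\beta\mu_i)^\alpha}\,,
\end{equation}
where the $\mu_i$ are the service rates, uniformly over all controls $v$ under which
no job abandons. The constant in \eqref{E-intro} does not depend on the policy.
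This is no longer true for isotropic stable noise: without abandonment, the policy
affects the constant as soon as there are three distinct service rates.

Several ingredients come from earlier work. Our Lyapunov function is a variant of
the one in \cite{AHP18,AHPS19}, smoothed so as to give the full speed $\beta$.
That the integrated tail of a return time is the leading term in the approach to
equilibrium is known from renewal theory and its operator version
\cite{Sarig,Gouezel}; see \cite{AT96} for rates in the heavy-tailed $M/G/1$ queue.
That a high or long excursion of a heavy-tailed queue is caused by one large jump goes
back at least to \cite{Asm98,Zwart}. The additional difficulties here are that all
estimates must be uniform over measurable controls, and that the effect of a jump
depends on how the control reacts to it.

\subsection{Organization of the paper}
Section~\ref{S2} states the hypotheses and proves well-posedness under Borel controls.
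The uniform upper bound is in Section~\ref{S3}. Section~\ref{S4} treats the fluid
control problem and the cutoff, and Section~\ref{S5} contains the main theorem.
In Section~\ref{S6} we evaluate the constants for the queueing models.

\subsection{Notation}
The vectors $e_1,\dotsc,e_m$ form the standard basis of $\Rm$, and $e$ is their sum.
Inequalities between vectors, and the positive and negative parts $x^\pm$, are taken
componentwise. The Euclidean and $\ell^1$ norms are $\abs{\,\cdot\,}$ and
$\norm{\,\cdot\,}_1$, and $\sB_R=\{\abs{x}<R\}$. A real function on $\Rm$ is
\emph{sublinear} if it is convex and positively homogeneous. Such a function is
Lipschitz, and we set its gradient to zero on the null set where it does not exist.
The norm $\norm{\,\cdot\,}_{\mathsf{TV}}$ is the total mass, so that mutually singular
probability measures are at distance $2$. The letter $C$ denotes finite constants which
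may change from line to line. They may depend on the model and on parameters that have
been fixed, but never on the control, the initial state, or the running time.

\section{The model}\label{S2}

The state process solves
\begin{equation}\label{E-sde}
\D X_t\,=\,b(X_t,U_t)\,\D t+\D L_t
\end{equation}
in $\Rm$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[(A1)] The control takes values in $\Delta\df\{u\ge0\colon\ip{e}{u}=1\}$, and
\begin{equation*}
b(x,u)\,=\,\ell+F(x,u)\,,\qquad F(x,u)\,\df\,-Mx+\ip{e}{x}^+(M-\Gamma)u\,.
\end{equation*}
The matrices $M$ and $\Gamma$ are diagonal, with entries $\mu_i>0$ and $\gamma_i\ge0$.
The safety staffing $\beta\df-\ip{e}{M^{-1}\ell}$ is positive.
\item[(A2)] In law, $L=Z+L'$, where $Z$ and $L'$ are independent L\'evy processes, and
$Z$ is strictly $\kappa$-stable, $\kappa\in(1,2]$, and is not supported on a hyperplane.
\item[(A3)] The tail $\bnu(t)\df\nu(\abs{y}>t)$ of the L\'evy measure of $L$ is
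regularly varying with index $-\alpha$, where $\alpha>1$, and $\Exp L_1=0$. There is a
measure $\nu_\infty$, finite outside each neighborhood of $0$, such that
$\nu(tA)/\bnu(t)\to\nu_\infty(A)$ for all Borel sets $A$ bounded away from $0$ with
$\nu_\infty(\partial A)=0$.
\end{enumerate}
A nonzero mean of $L$ can be absorbed in $\ell$. As in \cite{AHPS19}, we shift the origin
by the vector $\frac{\beta}{m}e+M^{-1}\ell$, which is orthogonal to $e$, and so assume that
$\ell=-\frac{\beta}{m}Me$.

We record some standard consequences of (A3). With $r(t)\df t\bnu(t)$, we have $r(t)\to0$,
$t^{-\alpha-1}=o(\bnu(t))$, and, by Karamata's theorem,
\begin{equation}\label{E-kar}
\sum_{k\ge n}\bnu(k)\,\sim\,\frac{r(n)}{\alpha-1}\,.
\end{equation}
The measure $\nu_\infty$ is homogeneous of degree $-\alpha$. Hence, for sublinear $h\ge0$
and $c>0$, we have $\nu_\infty(h=c)=0$ and
$\nu(h>ct)/\bnu(t)\to\nu_\infty(h>c)=c^{-\alpha}\nu_\infty(h>1)$.

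Fix $p\in(1,\alpha\wedge2)$. Let $J_s\df L_s-L_{s-}$ and $L^*_t\df\sup_{s\le t}\abs{L_s}$,
and let $L^\circ$ be the process $L$ with its jumps of norm larger than $1$ removed.
For predictable $\phi$ with $\abs{\phi}\le1$,
\begin{equation}\label{E-bdg}
\Exp\,\sup_{t'\le t}\,\Bigl\lvert\int_0^{t'}\ip{\phi_s}{\D L_s}\Bigr\rvert
\,\le\,Ct^{1/p}\,,\qquad t\ge1\,.
\end{equation}
This is the Burkholder--Davis--Gundy inequality, with exponent $p$ for the compensated
large jumps and exponent $2$ for the rest. For sublinear $h\ge0$ and $c,T>0$, put
\begin{equation}\label{E-S}
S\,\df\,\sum_{s\le T,\ \abs{J_s}>1}h(J_s)+c\Bigl(1+\sup_{s\le T}\abs{L^\circ_s}\Bigr)\,.
\qquad\text{Then}\quad
\limsup_{t\to\infty}\frac{\Prob(S>t)}{\bnu(t)}\,\le\,T\nu_\infty(h>1)\,.
\end{equation}
Indeed, the second term has moments of all orders. For the first, we dominate the
summands by variables with a regularly varying tail. The tail of a Poisson sum of such
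variables is asymptotic to the mean number of terms times the tail of one term
\cite[Theorem~3.37]{FKZ}. In particular, for each $T$,
\begin{equation}\label{E-Lstar}
\Prob(L^*_T>t)\,\le\,C\bnu(t)\,,\qquad t\ge1\,.
\end{equation}

Let $\Usm$ be the set of all Borel maps $v\colon\Rm\to\Delta$. Under $v$ we take
$U_t=v(X_t)$, and we write $b_v(x)=b(x,v(x))$. By Gronwall's lemma every solution satisfies
\begin{equation}\label{E-apriori}
\sup_{s\le t}\,\abs{X_s}\,\le\,C\E^{Ct}\bigl(1+\abs{X_0}+L^*_t\bigr)\,.
\end{equation}
Well-posedness follows from the usual perturbation method; see \cite{Jin} for purely
stable noise. We give the argument since we also need the uniform estimate \eqref{ET1}.

\begin{theorem}\label{T1}
For every $v\in\Usm$ and every initial law, \eqref{E-sde} has a weak solution, unique in
law. The solutions form a Markov family whose transition probabilities $P^v_t(x,\cdot)$,
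$t>0$, have densities. For every $R>0$,
\begin{equation}\label{ET1}
\sup_{v\in\Usm}\;\sup_{x,y\in\sB_R}\,\tv{P^v_1(x,\cdot)-P^v_1(y,\cdot)}\,<\,2\,.
\end{equation}
\end{theorem}

\begin{proof}
Weak solutions are the same as solutions of the martingale problem on $C_c^\infty(\Rm)$.
Indeed, for a solution of the latter, $X_t-X_0-\int_0^tb_v(X_s)\,\D s$ has the
characteristics of $L$, and is thus a L\'evy process in the given filtration
\cite[II.2.42, II.4.19]{JS}.

\emph{Step 1: bounded drifts.} Once its large jumps are removed, $Z_1$ has a characteristic
function in the Schwartz class, by nondegeneracy. By scaling and convolution, $L_t$ has a
density $q_t$ with $\norm{\nabla q_t}_{L^1}\le Ct^{-1/\kappa}$. Let $\varrho_t$ be the law
at time $t$ of a solution with a bounded Borel drift $c$. It\^o's formula for
$(s,x)\mapsto\Exp f(x+L_{t-s})$, $f\in C_c^\infty$, gives
\begin{equation}\label{PT1A}
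\varrho_t\,=\,\varrho_0*q_t-\sum_{i}\int_0^t(c_i\varrho_s)*\partial_iq_{t-s}\,\D s\,.
\end{equation}
Since $1/\kappa<1$, Picard iteration shows that for each $\varrho_0$ this equation has
exactly one solution which is locally bounded in total variation, and that this solution
has a density for $t>0$. Uniqueness of the one-dimensional laws for every $\varrho_0$
implies uniqueness in law \cite[Theorem~4.4.2]{EK}.

For existence, let $\varrho$ solve \eqref{PT1A}. Take uniformly bounded Lipschitz drifts
$c^n\to c$ a.e., with solutions $X^n$ and laws $\varrho^n_t$. Then
\begin{equation*}
\tv{\varrho^n_t-\varrho_t}\,\le\,C\int_0^t(t-s)^{-1/\kappa}
\Bigl(\tv{\varrho^n_s-\varrho_s}+\tv{\abs{c^n-c}\varrho_s}\Bigr)\D s\,,
\end{equation*}
so $\varrho^n_t\to\varrho_t$ by Fatou's and Gronwall's lemmas. The $X^n$ are tight because
their drift terms are uniformly Lipschitz in time. Replacing $c^n$ by a fixed $c^k$ in the
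martingale identities for $X^n$ on $[0,t]$ causes an error of at most
$C\int_0^t\varrho_s(\abs{c-c^k})\,\D s+o(1)$. Letting $n\to\infty$ and then $k\to\infty$
shows that every limit point solves the martingale problem with drift $c$.

\emph{Step 2: localization.} A well-posed martingale problem remains well posed when
stopped on leaving an open set, and well-posed stopped problems determine a unique global
solution if there is no explosion \cite[Theorems~4.6.1 and~4.6.3]{EK}. We apply this to the
drifts $b_v\Ind_{\sB_R}$, using \eqref{E-apriori}. Absolute continuity passes to the limit
$R\to\infty$. Well-posedness gives measurability in $x$ and the Markov property
\cite[Theorems~4.4.2 and~4.4.6]{EK}.

\emph{Step 3: proof of \eqref{ET1}.} The probability of leaving $\sB_2$ by time $s$ tends to
zero as $s\to0$, uniformly in $v$ and $x\in\sB_1$. By \eqref{PT1A} with
$c=b_v\Ind_{\sB_2}$, the same is true of the distance between $P^v_s(x,\cdot)$ and the law
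of $x+L_s$. By the bound on $\nabla q_s$, there are $s\le\frac12$ and $\epsilon\in(0,\frac14)$
such that
\begin{equation}\label{PT1B}
\tv{P^v_s(x,\cdot)-P^v_s(y,\cdot)}\,\le\,1\qquad\forall\,x,y\in\sB_{4\epsilon}\,,\ v\in\Usm\,.
\end{equation}

The support $\Sigma$ of $Z_1$ is $\Rm$. To see this, note that $Z_1$ is centered and
nondegenerate, so $0$ is interior to the convex hull of finitely many points of $\Sigma$.
Given $z$, this hull contains $n^{1/\kappa-1}z$ for large $n$. Rounding the weights gives
$y_1,\dotsc,y_n\in\Sigma$ with $\abs{\sum_ky_k-n^{1/\kappa}z}\le C$. By strict stability
$n^{-1/\kappa}\sum_ky_k\in\Sigma$, and so $z\in\Sigma$.

Cover $\sB_R$ by finitely many balls of radius $\epsilon$ with centers $z_i$. Choose $R_0$
so that each event $\{\abs{Z_1+z_i}<\epsilon,\ \sup_{t\le1}\abs{Z_t}\le R_0\}$ has positive
probability. Scale these events by $1/n$ in space and by $n^{-\kappa}$ in time, and
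concatenate $n$ copies. With $s'=n^{1-\kappa}$ and $n$ large, we obtain
\begin{equation*}
c_0\,\df\,\min_i\,\Prob\bigl(\abs{L_{s'}+z_i}<2\epsilon,\ L^*_{s'}\le R_0+1\bigr)\,>\,0\,.
\end{equation*}
On these events, for $x\in\sB_R$, the drift contributes at most $C(1+R+R_0)s'$ by
\eqref{E-apriori}. Fix $n$ so large that this is less than $\epsilon$ and $s'\le\frac12$. Then
$P^v_{s'}(x,\sB_{4\epsilon})\ge c_0$ on $\sB_R$. By \eqref{PT1B}, the supremum in \eqref{ET1}
is at most $2-c_0^2$.
\end{proof}

We write $\Prob^v_x$ and $\Exp^v_x$ for the law and the expectation under $v$ when $X_0=x$.

\section{Uniform ergodic properties}\label{S3}

\begin{definition}\label{D1}
For measurable $u\colon[0,\infty)\to\Delta$, the \emph{fluid path} $\varphi^u_t(x)$ is the
solution of $\dot\varphi=F(\varphi,u(t))$ starting at $x$. We set
\begin{equation*}
w(x)\df\ip{e}{M^{-1}x}\,,\qquad\Phi(x)\df w(x^+)\,,\qquad
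V_\delta(x)\df w(x^+)+\delta\,w(x^-)\,,
\end{equation*}
and fix $\delta_0\in(0,1]$ such that $\delta_0(\gamma_i/\mu_i-1)\le1$ for all $i$.
\end{definition}

The function $w$ is the workload. The form of $V_\delta$ and the condition on $\delta_0$ are
taken from \cite{AHP18,AHPS19}.

\begin{lemma}\label{L1}
\begin{enumerate}
\item[\textup{(a)}] For $\delta\in[0,\delta_0]$, the function $V_\delta$ is nonincreasing along
every fluid path. In particular, $\abs{\varphi^u_t(x)}\le C\abs{x}$.
\item[\textup{(b)}] Let $h\ge0$ be sublinear and nonincreasing along the fluid paths with
controls in a set $\UU\subset\Delta$. If $v\in\Usm$ takes values in $\UU$, then
$h(X_T)\le h(X_0)+S$, with $S$ as in \eqref{E-S} and $c$ depending only on $h$ and $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]^m$, the choice of $\delta_0$ gives
$(1-(1+\delta)\theta_i)(1-\gamma_i/\mu_i)\le1$. Therefore
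\begin{equation}\label{PL1A}
\bigl\langle M^{-1}\bigl(e-(1+\delta)\theta\bigr),F(x,u)\bigr\rangle
\,\le\,\ip{e}{x}^-+(1+\delta)\ip{\theta}{x}\,.
\end{equation}
Since $V_\delta(x)=w(x)+(1+\delta)w(x^-)$, its derivative along a fluid path equals, at almost
every time, the left-hand side of \eqref{PL1A} with $\theta_i=\Ind\{x_i<0\}$. The right-hand
side is then $\ip{e}{x}^--(1+\delta)\norm{x^-}_1\le0$. This proves (a).

For (b), let $\widehat X_t=X_0+\int_0^tF(\widehat X_s,U_s)\,\D s+L_t-L^\circ_t$, with the same
control process $U_s=v(X_s)$. Between the large jumps, $\widehat X$ follows a fluid path. By
subadditivity, $h(\widehat X_T)-h(X_0)$ is at most the sum in \eqref{E-S}. As $F$ is Lipschitz in
$x$ uniformly in $u$, we also have
$\abs{X_T-\widehat X_T}\le\E^{CT}\sup_{s\le T}\abs{\ell s+L^\circ_s}$.
\end{proof}

The next lemma shows that $V_\delta$ is drained at speed at least $\beta$ under every control.

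\begin{lemma}\label{L2}
Fix $\delta\in(0,\delta_0]$, and for $T\ge1$ let
$\zeta\df\bigl(V_\delta(X_T)-(V_\delta(X_0)-\beta T)^+\bigr)^+$. Then
\begin{equation*}
\lim_{T\to\infty}\,\frac1T\,\sup_{v,x}\,\Exp^v_x\,\zeta\,=\,0\,.
\end{equation*}
Moreover, for each $T$ we have $\Prob^v_x(\zeta>t)\le C\bnu(t)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
The second assertion holds because $\zeta\le\beta T+S$ by Lemma~\ref{L1}. For the first, take a
convex $\chi\in C^2(\RR)$ which vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$.
For $N\ge\beta$ let
\begin{equation*}
\widetilde V(x)\,\df\,w(x)+(1+\delta)\sum_i\frac{N}{\mu_i}\,\chi\Bigl(-\frac{x_i}{N}\Bigr)\,.
\end{equation*}
Then $\abs{\widetilde V-V_\delta}\le CN$, $\abs{\nabla\widetilde V}\le C$ and
$\abs{\nabla^2\widetilde V}\le C/N$, with $C$ independent of $N$. Apply \eqref{PL1A} with
$\theta_i=\chi'(-x_i/N)$. This number is $0$ if $x_i^-\le N$ and $1$ if $x_i^-\ge2N$, and so
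\begin{align*}
\ip{\nabla\widetilde V(x)}{b(x,u)}
&\,\le\,-\beta+\ip{e}{x}^--(1+\delta)\sum_i\theta_i\Bigl(x_i^--\frac\beta m\Bigr)\\
&\,\le\,-\beta+\ip{e}{x}^--(1+\delta)\sum_i(x_i^--2N)^+\,.
\end{align*}
This is at most $-\beta$ if $\ip{e}{x}\ge0$. Otherwise $\norm{x^-}_1\ge\abs{x}/2$, and the bound
is at most $-\beta-\delta\norm{x^-}_1+4mN$. Thus $\ip{\nabla\widetilde V}{b}\le-\beta$ outside
the ball of radius $8mN/\delta$.

Write $\widetilde V(X_t)=\widetilde V(X_0)+\int_0^t\ip{\nabla\widetilde V}{b_v}(X_s)\,\D s+\Xi_t$.
By It\^o's formula, $\Xi$ is a stochastic integral as in \eqref{E-bdg} plus second order terms.
Hence
\begin{equation*}
\Exp^v_x\sup_{t\le T}\,\abs{\Xi_t}\,\le\,CT^{1/p}+CT\epsilon_N\,,\qquad
\epsilon_N\df\frac1N+\int\Bigl(\frac{\abs{y}^2}{N}\wedge\abs{y}\Bigr)\nu(\D y)\,.
\end{equation*}
If $X$ avoids the ball during $[0,T]$, then $\widetilde V(X_T)\le\widetilde V(X_0)-\beta T+\Xi_T$.
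If not, we use the same identity from times of visits to the ball which approach the supremum
of such times in $[0,T]$. This gives $\widetilde V(X_T)\le CN+2\sup_{t\le T}\abs{\Xi_t}$. In both
cases $\zeta\le CN+2\sup_{t\le T}\abs{\Xi_t}$. Let $T\to\infty$ and then $N\to\infty$, and note
that $\epsilon_N\to0$.
\end{proof}

A moment bound on a return time would lose the factor $t^\epsilon$. We estimate its tail
directly, by the truncation method of Fuk and Nagaev \cite{FN}.

\begin{lemma}\label{L3}
Let $W_k\ge0$ and $D_k$ be adapted to a filtration $(\cG_k)$, with $W_0$ deterministic, and let
$\sigma$ be a stopping time. Suppose that, on $\{\sigma>k\}$ and for $t\ge1$,
\begin{equation*}
W_{k+1}\le W_k+D_{k+1}\,,\qquad\Exp[D_{k+1}\,|\,\cG_k]\le-1\,,\qquad
\Prob\bigl(\abs{D_{k+1}}>t\,|\,\cG_k\bigr)\le A\bnu(t)\,.
\end{equation*}
Then $\Exp\,\sigma\le W_0$. For each $a\in(0,1)$ there are positive $\eta$ and $C$, depending only
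on $a$, $A$ and $\bnu$, such that for all $n\ge1$ with $W_0\le an$,
\begin{equation}\label{EL3}
\Prob\Bigl(\sigma>n,\ \max_{k\le n}D_k\le\eta n\Bigr)\le Cn^{-\alpha-1}\,,\qquad
\Prob(\sigma>n)\le C(1+W_0)\,\bnu(n)\,.
\end{equation}
\end{lemma}

\begin{proof}
Redefine $D_{k+1}=-1$ on $\{\sigma\le k\}$. Taking expectations in
$0\le W_0+\sum_{k\le\sigma\wedge n}D_k$ gives $\Exp\,\sigma\le W_0$. Let
\begin{equation*}
\eta=\frac{(1-a)(p-1)}{2(\alpha+1)}\,,\qquad\lambda=\frac{(p-1)\log n}{2\eta n}\,,\qquad
D'_k=(D_k\wedge\eta n)+1\,.
\end{equation*}
The $D'_k$ have nonpositive conditional means and bounded conditional moments of order $p$.
From $\E^s\le1+s+\E^{s^+}\abs{s}^p$, $s\in\RR$, we get
\begin{equation*}
\Exp\bigl[\E^{\lambda D'_{k+1}}\,|\,\cG_k\bigr]\,\le\,1+C\lambda^p\,n^{(p-1)/2}\,\le\,1+C/n\,.
\end{equation*}
On the first event in \eqref{EL3} we have $\sum_{k\le n}D'_k\ge n-W_0\ge(1-a)n$. Its probability
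is thus at most $C\E^{-\lambda(1-a)n}=Cn^{-\alpha-1}$. For $\eta n\ge1$, the probability that
$D_k>\eta n$ for some $k\le\sigma$ is at most $A\bnu(\eta n)\,\Exp\,\sigma$. This gives the second
bound, which is trivial for $\eta n<1$.
\end{proof}

\begin{lemma}\label{L4}
For each $\epsilon>0$ there is $C$ such that, for all $v\in\Usm$ and $t\ge1$,
\begin{align}
\tv{P^v_t(x,\cdot)-P^v_t(0,\cdot)}&\,\le\,C(1+\abs{x})\,\bnu(t)
&&\text{if }\ \Phi(x)+\epsilon\abs{x}\le\beta t\,,\label{EL4A}\\
\tv{P^v_{t+s}(0,\cdot)-P^v_t(0,\cdot)}&\,\le\,C\,\bnu(t)
&&\text{if }\ 0\le s\le1\,.\label{EL4B}
\end{align}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\delta_0]$ small and $a<1$ close to $1$, so that
$V_\delta(x)\le a^3(\Phi(x)+\epsilon\abs{x})$ for all $x$. By Lemma~\ref{L2}, fix $T\ge1$ with
$\sup_{v,x}\Exp^v_x\zeta\le(1-a)\beta T/2$. Let $(Y_k,Y'_k)$ be the Markov chain started at $(x,0)$
whose transition from $(y,y')$ is the maximal coupling of $P^v_T(y,\cdot)$ and $P^v_T(y',\cdot)$.
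Let $\sigma$ be the meeting time and $\overline V_k\df V_\delta(Y_k)\vee V_\delta(Y'_k)$. If
$\zeta_k$ and $\zeta'_k$ are the variables of Lemma~\ref{L2} for the $k$th steps of the two chains,
then
\begin{equation*}
\overline V_{k+1}\,\le\,(\overline V_k-\beta T)^++\zeta_{k+1}+\zeta'_{k+1}\,.
\end{equation*}
When $\overline V_k\le\beta T$, the chains meet at the next step with probability at least some
$c>0$ independent of $v$, by \eqref{ET1}. The hypotheses of Lemma~\ref{L3} therefore hold with
\begin{align*}
W_k&=\frac{\overline V_k}{a\beta T}+\frac{\Ind\{Y_k\ne Y'_k\}}{ac}\,,\\
D_{k+1}&=\frac{\zeta_{k+1}+\zeta'_{k+1}}{a\beta T}-\frac{\Ind\{\overline V_k>\beta T\}}{a}
-\frac{\Ind\{Y_{k+1}=Y'_{k+1}\}}{ac}\,.
\end{align*}
With $n=\lfloor t/T\rfloor$, we have $W_0\le a^2t/T+1/(ac)\le an$ for all large $t$. The left-hand
side of \eqref{EL4A} is at most $2\Prob(\sigma>n)$, so \eqref{EL4A} follows from \eqref{EL3}. For
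bounded $t$ it is trivial.

By the Markov property and \eqref{EL4A}, the left-hand side of \eqref{EL4B} is at most
\begin{equation*}
C\bnu(t)\,\Exp^v_0(1+\abs{X_s})+2\,\Prob^v_0\bigl(\Phi(X_s)+\epsilon\abs{X_s}>\beta t\bigr)\,.
\end{equation*}
We conclude by \eqref{E-Lstar} and \eqref{E-apriori}.
\end{proof}

\begin{theorem}\label{T2}
Under each $v\in\Usm$ there is a unique invariant probability measure $\pi_v$, and the family
$\{\pi_v\}$ is tight. For each $\epsilon>0$ there is $C$ such that
\begin{equation*}
\sup_{v\in\Usm}\tv{P^v_t(x,\cdot)-\pi_v}\,\le\,C\,r(t)
\qquad\text{whenever }t\ge1\text{ and }\Phi(x)+\epsilon\abs{x}\le\beta t\,.
\end{equation*}
\end{theorem}

\begin{proof}
Summing \eqref{EL4B} and using \eqref{E-kar}, we see that $P^v_t(0,\cdot)$ converges in total
variation to some $\pi_v$, with error at most $Cr(t)$. The limit is invariant. The stated bound
follows from \eqref{EL4A}, since $\abs{x}\le\beta t/\epsilon$. Convergence from every $x$ gives
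uniqueness. Tightness follows from $\pi_v(\sB_R^c)\le P^v_t(0,\sB_R^c)+Cr(t)$ and \eqref{E-apriori}.
\end{proof}

\section{The fluid control problem and the mixing time}\label{S4}

From now on we assume that $\gamma_i=0$ for at least one $i$. Equivalently,
\begin{equation*}
\Delta_0\,\df\,\{u\in\Delta\colon\Gamma u=0\}\,\ne\,\varnothing\,.
\end{equation*}
For the remaining case, see the exponential bound in \cite[Theorem~3]{AHPS19}.

\begin{definition}\label{D2}
An \emph{action set} $\UU$ is either $\Delta$ or a nonempty compact subset of $\Delta_0$. We denote
by $\Usm(\UU)$ the set of $v\in\Usm$ with values in $\UU$, and we define
\begin{equation*}
H_{\UU,t}(x)\,\df\,\sup_{u\colon[0,t]\to\UU}\Phi\bigl(\varphi^u_t(x)\bigr)\,,\qquad
H_\UU(x)\,\df\,\lim_{t\to\infty}H_{\UU,t}(x)\,.
\end{equation*}
\end{definition}

The limit exists since $H_{\UU,t}$ is nonincreasing in $t$ by Lemma~\ref{L1}.

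\begin{lemma}\label{L5}
The function $H_\UU$ is sublinear, $w^+\le H_\UU\le\Phi$, and $H_{\UU,t}\to H_\UU$ uniformly on
bounded sets. Moreover, $H_\UU$ is nonincreasing along the fluid paths with controls in $\UU$, and
at each point of differentiability
\begin{equation}\label{EL5}
\max_{u\in\UU}\,\ip{\nabla H_\UU(x)}{F(x,u)}\,=\,0\,.
\end{equation}
\end{lemma}

\begin{proof}
Given $u\in\UU$, form $\tilde u$ by moving the mass of the classes with $\gamma_i>\mu_i$ to a fixed
class with $\gamma_i=0$. Then $\tilde u\in\UU$, $F(x,u)\le F(x,\tilde u)$, and
$(M-\Gamma)\tilde u\ge0$. Each $F_i(\cdot,\tilde u)$ is thus sublinear, and is nondecreasing in $x_j$
for $j\ne i$. The comparison principle for cooperative systems gives
\begin{equation*}
\varphi^u_t(x+y)\,\le\,\varphi^{\tilde u}_t(x+y)\,\le\,\varphi^{\tilde u}_t(x)+\varphi^{\tilde u}_t(y)\,.
\end{equation*}
Since $\Phi$ is monotone and sublinear, and $\varphi^u_t$ is positively homogeneous, $H_{\UU,t}$ is
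sublinear. So is its limit, and pointwise convergence of convex functions is locally uniform. Along
a fluid path with control in $\Delta_0$, the derivative of $w$ is $\ip{e}{\varphi}^-\ge0$. As
$\Phi\ge w^+$, this gives $H_\UU\ge w^+$. Also $H_\UU\le H_{\UU,0}=\Phi$.

Letting $t\to\infty$ in $H_{\UU,t+s}(x)=\sup_uH_{\UU,t}(\varphi^u_s(x))$, we obtain
$H_\UU(x)=\sup_uH_\UU(\varphi^u_s(x))$. This implies the monotonicity. It also implies \eqref{EL5},
because $\varphi^u_s(x)=x+\int_0^sF(x,u(t))\,\D t+O(s^2)$ uniformly in $u$.
\end{proof}

We fix a Borel selector
\begin{equation}\label{E-vU}
v_\UU(x)\,\in\,\operatorname*{Arg\,max}_{u\in\UU}\,\bigl\langle\nabla H_\UU(x),(M-\Gamma)u\bigr\rangle\,.
\end{equation}
For $\UU=\Delta$, one may place the whole queue in a class with the largest index
$(\mu_i-\gamma_i)\partial_iH_\Delta(x)$. Such a control need not be continuous, which is one reason
for working with all of $\Usm$.

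On $\Delta_0$ the control problem reduces to a scalar equation. For $\lambda>0$ let $y_\lambda$ solve
\begin{equation}\label{E-ode}
\dot y_\lambda(t)\,=\,\max\bigl\{f_x(t),-\lambda y_\lambda(t)\bigr\}\,,\quad y_\lambda(0)=0\,,
\qquad\text{where}\quad f_x(t)\df\sum_ix_i\E^{-\mu_it}\,.
\end{equation}
Since $y_\lambda\ge0$ and $\dot y_\lambda\le f_x^+$, the limit
$h_\lambda(x)\df\lim_{t\to\infty}y_\lambda(t)$ exists. Among the classes with $\gamma_i=0$, let
$\mathsf s$ be one with the smallest service rate $\lmu$, and $\mathsf f$ one with the largest service
rate $\umu$.

\begin{lemma}\label{L6}
We have $H_{\Delta_0}=H_{\{e_{\mathsf s}\}}=h_{\lmu}$ and $H_{\{e_{\mathsf f}\}}=h_{\umu}$. Moreover,
$\ip{\nabla h_{\umu}(x)}{F(x,u)}\ge0$ for all $x\in\Rm$ and $u\in\Delta_0$.
\end{lemma}

\begin{proof}
Let $u(\cdot)$ take values in $\Delta_0$, and put $z(t)=\varphi^u_t(x)-\E^{-Mt}x$. Then $z(0)=0$ and
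$\dot z=-Mz+(f_x+\ip{e}{z})^+Mu$. Hence $z\ge0$, and $z_i=0$ if $\gamma_i>0$. The function $y=w(z)$
satisfies
\begin{equation*}
\dot y\,=\,\max\{f_x,-\ip{e}{z}\}\,,\qquad\lmu\,y\,\le\,\ip{e}{z}\,\le\,\umu\,y\,.
\end{equation*}
By comparison $y_{\umu}\le y\le y_{\lmu}$, with equality on the left for $u\equiv e_{\mathsf f}$ and on
the right for $u\equiv e_{\mathsf s}$. Since $\abs{\Phi(\varphi^u_t(x))-y(t)}\le C\abs{\E^{-Mt}x}$, the
identities follow. Now use the control which equals a constant $u\in\Delta_0$ on $[0,s]$ and
$e_{\mathsf f}$ afterwards. The inequality $y\ge y_{\umu}$ gives
$h_{\umu}(\varphi^u_s(x))\ge h_{\umu}(x)$, and we differentiate at $s=0$.
\end{proof}

For a sublinear $h$ with $0\le h\le\Phi$, let $\fV(h)$ be the set of $v\in\Usm$ such that
$\ip{\nabla h(x)}{F(x,v(x))}\ge0$ for almost all $x$. By Lemmas~\ref{L5} and~\ref{L6},
\begin{equation}\label{E-fV}
v_\UU\in\fV(H_\UU)\,,\qquad\Usm(\Delta_0)\subset\fV(h_{\umu})\,.
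\end{equation}

\begin{lemma}\label{L7}
Let $v\in\fV(h)$ and $\mathcal N_t\df\int_0^t\ip{\nabla h(X_{s-})}{\D L_s}$. For any initial law, almost
surely,
\begin{equation*}
h(X_t)\,\ge\,h(X_s)-\beta(t-s)+\mathcal N_t-\mathcal N_s\qquad\forall\,t\ge s\ge0\,.
\end{equation*}
\end{lemma}

\begin{proof}
The mollifications $h^n$ of $h$ are convex, so It\^o's formula gives
$h^n(X_t)-h^n(X_s)\ge\int_s^t\ip{\nabla h^n(X_{t'-})}{\D X_{t'}}$. The gradients are uniformly bounded
and converge to $\nabla h$ Lebesgue-a.e. Since $X_{t'}$ has a density for $t'>0$, the integrands
converge $\D t'\otimes\D\Prob$-a.e. The integrals therefore converge in probability, and the inequality
holds for $h$. Finally, $\ip{\nabla h}{F(\cdot,v)}\ge0$ a.e., while sublinearity gives
$\ip{\nabla h}{-\ell}\le h(-\ell)\le\Phi(-\ell)=\beta$. Right continuity extends the inequality to all
$s\le t$ simultaneously.
\end{proof}

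We can now replace $\Phi$ in Theorem~\ref{T2} by the optimal function.

\begin{theorem}\label{T3}
Assume $\Delta_0\ne\varnothing$, and let $\UU$ be an action set.
\begin{enumerate}
\item[\textup{(a)}] For each $\epsilon>0$ there is $C$ such that
\begin{equation*}
\sup_{v\in\Usm(\UU)}\tv{P^v_t(x,\cdot)-\pi_v}\,\le\,C\,r(t)
\qquad\text{whenever }t\ge1\text{ and }H_\UU(x)+\epsilon\abs{x}\le\beta t\,.
\end{equation*}
\item[\textup{(b)}] If $H_\UU(x)>\beta$ and $v=v_\UU$, then $\tv{P^v_t(tx,\cdot)-\pi_v}\to2$ as
$t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{L1} and~\ref{L5} we can fix $s>0$, $\epsilon'>0$ and $a<1$ such that, for all $x$ and $u$,
\begin{equation*}
H_{\UU,s}(x)+\epsilon'\abs{\varphi^u_s(x)}\,\le\,H_\UU(x)+\tfrac\epsilon2\abs{x}
\,\le\,a\bigl(H_\UU(x)+\epsilon\abs{x}\bigr)\,.
\end{equation*}
Gronwall's lemma gives $\abs{X_s-\varphi^U_s(x)}\le C(1+L^*_s)$. For $x$ as in (a), it follows that
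$\Phi(X_s)+\epsilon'\abs{X_s}\le a\beta t+C(1+L^*_s)$. For large $t$ this is at most $\beta(t-s)$, except
on an event of probability at most $C\bnu(t)$. Part (a) follows from the Markov property at time $s$ and
Theorem~\ref{T2}.

In (b), Lemma~\ref{L7} gives $H_\UU(X_t)\ge t(H_\UU(x)-\beta)+\mathcal N_t$. By \eqref{E-bdg},
$\abs{X_t}\to\infty$ in $\Prob^v_{tx}$-probability, which proves the claim.
\end{proof}

\section{Exact rates of convergence}\label{S5}

We first express the distance to equilibrium through a return time. Let $V\df V_{\delta_0}$, and fix
$T\ge1$ such that $\beta T\ge2$ and $\sup_{v,x}\Exp^v_x\zeta\le\beta T/2$ in Lemma~\ref{L2}. Let
\begin{equation*}
K\,\df\,\{V\le\beta T\}\,,\qquad\tau\,\df\,\min\{k\ge1\colon X_{kT}\in K\}\,,\qquad
D_k\,\df\,\zeta_k-\beta T\,,
\end{equation*}
where $\zeta_k$ is the variable of Lemma~\ref{L2} for the interval $[(k-1)T,kT]$. Lemma~\ref{L3} applies
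under $\Prob^v_x$ with $\sigma=\tau$, $a=\frac12$, $W_0=V(x)\vee\beta T$, and $W_k=V(X_{kT})$ for
$k\ge1$. Thus $\Exp^v_x\tau\le C(1+\abs{x})$, and there is $\eta>0$ such that, for $x\in K$ and $n\ge1$,
\begin{equation}\label{E-tau}
\Prob^v_x\Bigl(\tau>n,\ \max_{k\le n}D_k\le\eta n\Bigr)\le Cn^{-\alpha-1}\,,\qquad
\Prob^v_x(\tau>n)\le C\bnu(n)\,.
\end{equation}
Let $\Prob^v_\pi$ be the law of the stationary process, and define
\begin{equation*}
G_v(n)\,\df\,\Prob^v_\pi(\tau>n)\,,\qquad g_v(n)\,\df\,\Prob^v_\pi(X_0\in K,\ \tau>n)\,.
\end{equation*}
By stationarity, $G_v(n+1)=\Prob^v_\pi(X_0\notin K,\,\tau>n)$. This yields Kac's identities
\begin{equation}\label{E-kac}
\Prob^v_\pi(\tau=n+1)=g_v(n)\,,\qquad G_v(n)=\sum_{k\ge n}g_v(k)\,,\qquad\sum_{k\ge0}g_v(k)=1\,.
\end{equation}
In particular, $\Prob^v_\pi(\tau=n)\le C\bnu(n)$ and $G_v(n)\le Cr(n)$ for $n\ge1$.

\begin{lemma}\label{L8}
As $n\to\infty$, $\ \tv{P^v_{nT}(0,\cdot)-\pi_v}=2G_v(n)+o(r(n))$, uniformly in $v\in\Usm$.
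\end{lemma}

\begin{proof}
Write $Q^k=P^v_{kT}$ and $\rho_n=\Prob^v_\pi(X_{nT}\in\cdot\,,\,\tau>n)$. Decomposing according to the
value of $\tau$ gives
\begin{equation}\label{PL8A}
\pi_v\,=\,\rho_n+\sum_{k=1}^n\Exp^v_\pi\bigl[Q^{n-k}(X_{kT},\cdot)\,\Ind\{\tau=k\}\bigr]\,.
\end{equation}
For $y\in K$ and large $n$, Lemma~\ref{L4} and Theorem~\ref{T2} give, respectively,
\begin{equation*}
\tv{Q^{n-k}(y,\cdot)-Q^n(0,\cdot)}\,\le\,
\begin{cases}Ck\,\bnu(n)\,,&1\le k\le n/2\,,\\ C\,r(n-k+1)\,,&n/2<k\le n\,.\end{cases}
\end{equation*}
Since $\Prob^v_\pi(\tau=k)\le C\bnu(k)$, replacing each kernel in \eqref{PL8A} by $Q^n(0,\cdot)$ costs at
most $C\bnu(n)\sum_{k\le n}r(k)$, which is $o(r(n))$. So $\pi_v=\rho_n+(1-G_v(n))Q^n(0,\cdot)+o(r(n))$ in
total variation. As $G_v(n)\norm{Q^n(0,\cdot)-\pi_v}_{\mathsf{TV}}\le Cr(n)^2$, we obtain
\begin{equation*}
Q^n(0,\cdot)-\pi_v\,=\,G_v(n)\pi_v-\rho_n+o(r(n))\,.
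\end{equation*}
The two measures on the right have mass $G_v(n)$. Hence, for every $R$,
\begin{equation*}
2G_v(n)\pi_v(\sB_R)-2\rho_n(\sB_R)\,\le\,\tv{G_v(n)\pi_v-\rho_n}\,\le\,2G_v(n)\,.
\end{equation*}
By the bound on $\Exp^v_y\tau$, there is $k_R$ such that $\Prob^v_y(\tau\le k_R)\ge\frac12$ for all $v$ and
$y\in\sB_R$. Then $\rho_n(\sB_R)\le2\Prob^v_\pi(n<\tau\le n+k_R)\le Ck_R\bnu(n)=o(r(n))$. We let
$n\to\infty$ and then $R\to\infty$, using the tightness of $\{\pi_v\}$.
\end{proof}

It remains to estimate $g_v$. The mean length of a cycle depends on the control, but it cancels by the
last identity in \eqref{E-kac}.

\begin{lemma}\label{L9}
Let $\UU$ be an action set, and let $h$ be sublinear with $0\le h\le\Phi$. Then
\begin{align}
\limsup_{n\to\infty}\,\sup_{v\in\Usm(\UU)}\,\frac{g_v(n)}{\bnu(n)}
&\,\le\,T\,\nu_\infty(H_\UU>\beta T)\,,\label{EL9A}\\
\liminf_{n\to\infty}\,\inf_{v\in\fV(h)}\,\frac{g_v(n)}{\bnu(n)}
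&\,\ge\,T\,\nu_\infty(h>\beta T)\,.\label{EL9B}
\end{align}
\end{lemma}

\begin{proof}
All $o(\cdot)$ terms below are uniform over the controls in question.

\emph{Upper bound.} Let $\psi_{n,j}(z)\df\Prob^v_z(D_1>\eta n,\ \tau>n-j)$. By Lemma~\ref{L2},
$\psi_{n,j}\le C\bnu(n)$. By \eqref{E-tau} and the Markov property,
\begin{equation}\label{PL9A}
g_v(n)\,\le\,Cn^{-\alpha-1}
+\sum_{j=0}^{n-1}\Exp^v_\pi\bigl[\Ind\{X_0\in K,\,\tau>j\}\,\psi_{n,j}(X_{jT})\bigr]\,.
\end{equation}
Fix $j$, $R$ and $\epsilon\in(0,1)$. Let $A_n\df\{H_\UU+\epsilon V\le(1-\epsilon)\beta Tn\}$ and
$n'\df\lceil(1-\epsilon)n\rceil$. For $y\in A_n$, Theorem~\ref{T3}\,(a) at time $n'T$ gives
\begin{equation*}
\Prob^v_y(\tau>n-j-1)\,\le\,\tv{P^v_{n'T}(y,\cdot)-\pi_v}+G_v(n-j-1-n')\,=\,o(1)\,,
\end{equation*}
uniformly in $y$. Hence $\psi_{n,j}(z)\le\Prob^v_z(X_T\notin A_n)+o(\bnu(n))$. Lemma~\ref{L1}\,(b) applies
to $H_\UU+\epsilon V$, so by \eqref{E-S},
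\begin{equation*}
\limsup_{n\to\infty}\,\sup_{v\in\Usm(\UU)}\,\sup_{z\in\sB_R}\frac{\psi_{n,j}(z)}{\bnu(n)}
\,\le\,T\,\nu_\infty\bigl(H_\UU+\epsilon V>(1-\epsilon)\beta T\bigr)\,.
\end{equation*}
As $\epsilon\to0$, the right-hand side decreases to $\Lambda\df T\nu_\infty(H_\UU>\beta T)$. We use this
bound in \eqref{PL9A} when $j<j_0$ and $X_{jT}\in\sB_R$, and the bound $C\bnu(n)$ otherwise. By
\eqref{E-kac}, the left-hand side of \eqref{EL9A} is at most
\begin{equation*}
\Lambda+C\sum_{j<j_0}\,\sup_{v}\,\sup_{x\in K}P^v_{jT}(x,\sB_R^c)+C\,r(j_0)\,.
\end{equation*}
Let $R\to\infty$, using \eqref{E-apriori}, and then $j_0\to\infty$.

\emph{Lower bound.} Fix $\epsilon>0$ and $j_0$. Let $E_n\df\{h>(1+3\epsilon)\beta Tn\}$, and let
$\vartheta$ be the first time $s$ with $J_s\in E_n$. Consider the disjoint union
\begin{equation*}
A\,\df\,\bigcup_{j<j_0}\bigl\{X_0\in K,\ \tau>j,\ jT<\vartheta\le(j+1)T,\
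h(-X_{\vartheta-})\le\epsilon\beta Tn\bigr\}\,,
\end{equation*}
which is determined by the past at time $\vartheta$. The compensation formula gives
\begin{align*}
\Prob^v_\pi(A)&\,=\,\nu(E_n)\sum_{j<j_0}\int_{jT}^{(j+1)T}
\Prob^v_\pi\bigl(X_0\in K,\ \tau>j,\ \vartheta\ge s,\ h(-X_{s-})\le\epsilon\beta Tn\bigr)\,\D s\\
&\,=\,T\,\nu(E_n)\bigl(1-G_v(j_0)-o(1)\bigr)\,,
\end{align*}
where we used $\nu(E_n)\to0$, \eqref{E-apriori} and \eqref{E-kac}. On $A$, subadditivity gives
\begin{equation*}
h(X_\vartheta)\,\ge\,h(J_\vartheta)-h(-X_{\vartheta-})\,>\,(1+2\epsilon)\beta Tn\,.
\end{equation*}
By \eqref{E-bdg} for the L\'evy process $L_{\vartheta+\cdot}-L_\vartheta$, the conditional probability
given $A$ that $\sup_{s\le nT}\abs{\mathcal N_{\vartheta+s}-\mathcal N_\vartheta}\le\epsilon\beta Tn$ is at
least $1-Cn^{1/p-1}$. In that case Lemma~\ref{L7} shows that $V(X_s)\ge h(X_s)>\epsilon\beta Tn$ for all
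$s\in[\vartheta,\vartheta+nT]$. For $n\ge1/\epsilon$ this forces $\tau>n$. The left-hand side of
\eqref{EL9B} is therefore at least
\begin{equation*}
T\,\nu_\infty\bigl(h>(1+3\epsilon)\beta T\bigr)\bigl(1-Cr(j_0)\bigr)\,.
\end{equation*}
Let $j_0\to\infty$ and $\epsilon\to0$.
\end{proof}

We now state the main result. For sublinear $h\ge0$, define
\begin{equation*}
\cC(h)\,\df\,\frac{2\,\nu_\infty(h>1)}{(\alpha-1)\,\beta^\alpha}\,.
\end{equation*}

\begin{theorem}\label{T4}
Assume \textup{(A1)--(A3)} and $\Delta_0\ne\varnothing$. Let $x_t\in\Rm$ satisfy $\abs{x_t}=o(t)$, and put
\begin{equation*}
d_v(t)\,\df\,\frac{\tv{P^v_t(x_t,\cdot)-\pi_v}}{t\,\bnu(t)}\,.
\end{equation*}
\begin{enumerate}
\item[\textup{(a)}] For every action set $\UU$, with $v_\UU$ as in \eqref{E-vU},
\begin{equation*}
\lim_{t\to\infty}\,\sup_{v\in\Usm(\UU)}d_v(t)\,=\,\lim_{t\to\infty}d_{v_\UU}(t)\,=\,\cC(H_\UU)\,.
\end{equation*}
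This covers the class of all stationary Markov controls $(\UU=\Delta)$ and each constant control
$u\in\Delta_0$ $(\UU=\{u\})$.
\item[\textup{(b)}] With $h_\lambda$ defined through \eqref{E-ode},
\begin{align*}
\lim_{t\to\infty}\,\sup_{v\in\Usm(\Delta_0)}d_v(t)
&\,=\,\lim_{t\to\infty}d_{e_{\mathsf s}}(t)\,=\,\cC(h_{\lmu})\,,\\
\lim_{t\to\infty}\,\inf_{v\in\Usm(\Delta_0)}d_v(t)
&\,=\,\lim_{t\to\infty}d_{e_{\mathsf f}}(t)\,=\,\cC(h_{\umu})\,.
\end{align*}
\end{enumerate}
All these limits lie between $\cC(w^+)$ and $\cC(\Phi)$. They are positive if $\nu_\infty(w>0)>0$.
\end{theorem}

\begin{proof}
By \eqref{EL4A} we may take $x_t=0$. The distance to equilibrium is then nonincreasing in $t$, and
$r(t+T)/r(t)\to1$ with $\bnu$ monotone, so it suffices to consider $t=nT$. By Lemma~\ref{L8},
$d_v(nT)=2G_v(n)/r(nT)+o(1)$ uniformly in $v$. We sum the estimates of Lemma~\ref{L9}, using
\eqref{E-kac} and \eqref{E-kar}. Since $r(nT)\sim T^{1-\alpha}r(n)$ and
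$T\nu_\infty(h>\beta T)=T^{1-\alpha}\beta^{-\alpha}\nu_\infty(h>1)$, we obtain
\begin{equation*}
\limsup_{t\to\infty}\,\sup_{v\in\Usm(\UU)}d_v(t)\,\le\,\cC(H_\UU)\,,\qquad
\liminf_{t\to\infty}\,\inf_{v\in\fV(h)}d_v(t)\,\ge\,\cC(h)\,.
\end{equation*}
Part (a) follows from the first relation in \eqref{E-fV}. Part (b) follows from (a), Lemma~\ref{L6}, and
the second relation in \eqref{E-fV}. The last assertion holds since $w^+\le H_\UU\le\Phi$.
\end{proof}

The constant control $e_i$ gives the lowest priority to class $i$. So, to leading order and among the
controls in $\Usm(\Delta_0)$, convergence is slowest when the slowest non-abandoning class waits, and
fastest when the fastest one waits.

\section{The limiting SDEs of the queueing models}\label{S6}

\subsection{Heavy-tailed arrivals}

Any nondegenerate strictly $\alpha$-stable process with $\alpha\in(1,2)$ satisfies (A2) and (A3). This
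includes one-sided noise, such as arises from heavy-tailed batch arrivals \cite{JPPX}. In the stable case
\begin{equation}\label{E-stable}
r(t)\,\cC(h)\,=\,\frac{2\,\nu(h>1)}{(\alpha-1)\beta^\alpha}\;t^{1-\alpha}\,.
\end{equation}
The following corollary sharpens Theorems~2\,(c) and~4 of \cite{AHPS19}.

\begin{corollary}\label{C1}
Assume \textup{(A1)}, and let $L$ have independent symmetric $\alpha$-stable components, $\alpha\in(1,2)$,
with L\'evy densities $\xi_i\abs{y}^{-1-\alpha}$, $\xi_i>0$. For any $\Gamma$,
\begin{equation}\label{EC1}
\sup_{v\in\Usm}\tv{P^v_t(x,\cdot)-\pi_v}\,\le\,C\,(1+\abs{x})^{\alpha-1}\,t^{1-\alpha}
\qquad\forall\,x\in\Rm\,,\ t>0\,.
\end{equation}
If $\Delta_0\ne\varnothing$, then neither exponent in \eqref{EC1} can be lowered. In that case
\eqref{E-intro} holds uniformly over $v\in\Usm(\Delta_0)$, and it also holds with the distance replaced by
its supremum over $\Usm$.
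\end{corollary}

\begin{proof}
Theorem~\ref{T2} gives \eqref{EC1} when $t$ exceeds a fixed multiple of $1+\abs{x}$, and otherwise
\eqref{EC1} is trivial. The measure $\nu$ lives on the coordinate axes, where $w^+=\Phi$. Hence all the
limits in Theorem~\ref{T4} equal $\cC(w^+)$. Since $\nu(w>1)=\alpha^{-1}\sum_i\xi_i\mu_i^{-\alpha}$, the
limits follow from \eqref{E-stable}, and they show that the power of $t$ is optimal. The power of
$1+\abs{x}$ is optimal by Theorem~\ref{T3}\,(b) with $x=2\beta\mu_1e_1$.
\end{proof}

The isotropic process, which is also treated in \cite{APS19,AHPS19}, has jumps with components of both
signs. After such a jump servers may idle, and the amount of idleness can depend on the policy.

\begin{corollary}\label{C2}
Assume \textup{(A1)} with $\Gamma=0$, and let $L$ be isotropic $\alpha$-stable, $\alpha\in(1,2)$, with
$\nu(\D y)=\abs{y}^{-m-\alpha}\D y$. For each $x$, the supremum and the infimum over $v\in\Usm$ of
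$t^{\alpha-1}\norm{P^v_t(x,\cdot)-\pi_v}_{\mathsf{TV}}$ converge to
\begin{equation*}
\frac{2}{\alpha(\alpha-1)\beta^\alpha}\int_{\abs{\omega}=1}h_\lambda(\omega)^\alpha\,\D\omega
\end{equation*}
with $\lambda=\min_i\mu_i$ and $\lambda=\max_i\mu_i$, respectively. The two limits are equal if and only if
the $\mu_i$ take at most two distinct values.
\end{corollary}

\begin{proof}
The limits follow from Theorem~\ref{T4}\,(b) and \eqref{E-stable}, in polar coordinates. The functions
$h_{\lmu}\ge h_{\umu}$ are continuous and homogeneous, so the limits agree exactly when $h_{\lmu}=h_{\umu}$.
This is clear if there is only one rate.

With two rates, $f_x(t)=a\E^{-\umu t}+a'\E^{-\lmu t}$. If $a\le0$, then $f_x$ can change sign only from
negative to positive, and $y_\lambda(t)=\int_0^tf_x^+$ for every $\lambda$. If $a>0$, let
$y(t)=w(x)^+-\int_t^\infty f_x$. Then $y(0)\ge0$, and
\begin{equation*}
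f_x+\lmu\,y\,=\,\lmu\,w(x)^++a\bigl(1-\lmu/\umu\bigr)\E^{-\umu t}\,\ge\,0\,.
\end{equation*}
So $y$ solves the differential equation in \eqref{E-ode} with $\lambda=\lmu$. By comparison,
$h_{\lmu}(x)\le w(x)^+\le h_{\umu}(x)$.

Now suppose that there are three distinct rates. A nonzero combination of three exponentials has at most two
real zeros, counted with multiplicity. Take one which vanishes at $0$ and $1$ and is negative in between, and
translate it slightly to the right. This gives $x$ and $0<t_0<t_1$ such that $f_x$ is negative on $(t_0,t_1)$,
positive outside $[t_0,t_1]$, and $\int_0^{t_1}f_x<0$. Then $y_{\umu}>0$ on $(0,\infty)$. In particular
$y_{\umu}(t_1)\ne\int_0^{t_1}f_x$, so $f_x<-\umu\,y_{\umu}$ on some subinterval of $(0,t_1)$. The difference
$z=y_{\lmu}-y_{\umu}\ge0$ satisfies
\begin{equation*}
\dot z+\lmu\,z\,\ge\,\max\{f_x,-\lmu\,y_{\umu}\}-\max\{f_x,-\umu\,y_{\umu}\}\,.
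\end{equation*}
The right-hand side is nonnegative, and it is positive on that subinterval. Thus $z(t_1)>0$. Since $z$ is
constant after $t_1$, we conclude that $h_{\lmu}(x)>h_{\umu}(x)$.
\end{proof}

\subsection{Service interruptions}

In the model of \cite[Section~4]{AHPS19}, the noise is a nondegenerate Brownian motion plus an independent
compound Poisson process. Its jumps are positive multiples of a unit vector $y_0$ with $w(y_0)>0$. Once the mean
of the noise is absorbed in $\ell$, the parameter $\beta$ is the effective spare capacity of that paper.

\begin{corollary}\label{C3}
In this model, suppose that $\beta>0$, $\Delta_0\ne\varnothing$, and that $\bnu$ is regularly varying with index
$-\alpha$ for some $\alpha>1$. Then, for each $x$,
\begin{equation*}
\sup_{v\in\Usm}\tv{P^v_t(x,\cdot)-\pi_v}\,\sim\,
\frac{2}{\alpha-1}\Bigl(\frac{H_\Delta(y_0)}{\beta}\Bigr)^{\alpha}\,t\,\bnu(t)\,.
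\end{equation*}
If $y_0\ge0$, then $H_\Delta(y_0)=w(y_0)$, and the same equivalence holds for each $v\in\Usm(\Delta_0)$,
uniformly over this class.
\end{corollary}

\begin{proof}
Hypothesis (A2) holds with $\kappa=2$, and (A3) holds with $\nu_\infty(h>1)=h(y_0)^\alpha$. Apply
Theorem~\ref{T4}, noting that $w(y_0)=\Phi(y_0)$ if $y_0\ge0$.
\end{proof}

Theorem~5 of \cite{AHPS19} does not need regular variation, and gives the rate $t^{1-\theta}$ when the jumps have
a finite moment of order $\theta>1$. In the setting of Corollary~\ref{C3}, $t\,\bnu(t)=o(t^{1-\theta})$ for every
such $\theta$.

\section{Concluding remarks}

Under (A1)--(A3), the distance to equilibrium is $O(t\,\bnu(t))$ uniformly over all stationary Markov controls. If
some class does not abandon, the worst-case constant and the worst-case mixing time are both given by the convex
function $H_\Delta$. Three questions are left open. When the two constants in Theorem~\ref{T4}\,(b) differ, we do
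not know for which state-dependent controls $d_v(t)$ converges. When $\nu_\infty(H_\Delta>0)=0$, our results give
only the bound $o(t\,\bnu(t))$. Finally, everything here concerns the limiting SDE, and we have not addressed the
tightness of the prelimit stationary distributions, which is posed as a problem in \cite{AHPS19}.

\end{document}
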